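# Trimmed Variances of Sums of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

The error $V^\alpha(X)$ of the best quadratic approximation to an $R^n$-valued random variable $X$ by a constant, after impartially trimming a proportion $\alpha$, is a robust analogue of the variance. We study the largest $c(\alpha)$ such that $V^\alpha(X_1+\dots+X_N)\ge c(\alpha)\sum V^\alpha(X_i)$ for all independent summands, in any number and dimension and without moment assumptions. We prove that $c(\alpha)\ge 1/1560$ for $\alpha\le 1/2$, that $c(\alpha)=0$ for $\alpha>1/2$, and that $c(\alpha)=1-\sqrt\alpha+O(\alpha)$ as $\alpha\to0$.

## 1. Introduction

The variance of a random variable is the error of its best quadratic approximation by a constant. Gordaliza [6] introduced a robust form of this problem, in which a proportion $\alpha\in(0,1)$ of the probability is discarded in the most favourable way. For the quadratic loss the resulting error is

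$$V^\alpha(X)=\inf_{m,\tau}\frac{E\,\tau(X)\|X-m\|^2}{E\,\tau(X)},\tag{1.1}$$

where $m\in R^n$ and $\tau:R^n\to[0,1]$ is measurable with $E\tau(X)\ge1-\alpha$. We call it the trimmed variance of $X$. It is finite for every $X$. It is the population value of the least trimmed squares criterion for location (Rousseeuw [11]) and the case $k=1$ of the trimmed $k$-means criterion (Cuesta-Albertos *et al.* [3]).

Much of the usefulness of the variance comes from Bienaymé's identity: variances of independent summands add. We ask how much of this identity survives trimming. No upper bound for the sum is possible, because Bernoulli variables of parameter $\alpha$ have trimmed variance zero and their long sums do not. So the problem is to find the largest $c(\alpha)$ for which

$$V^\alpha(X_1+\dots+X_N)\ge c(\alpha)\sum_{i=1}^N V^\alpha(X_i)\tag{1.2}$$

holds for all $n$, all $N$, and all independent $R^n$-valued $X_1,\dots,X_N$. The level of trimming is the same on both sides. To our knowledge this question has not been considered.

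The closest earlier work concerns the concentration function, that is, the largest probability of a ball of given radius. Its decay under summation was studied by Doeblin and Lévy [4], Kolmogorov, Rogozin, Esseen [5], and Kesten [9], and a sharp inequality on the line was obtained by Juškevičius [8]. (See Siegel [12] and Anan'evskii and Miroshnikov [1] for Hilbert spaces, and Hitczenko and Montgomery-Smith [7] for tail estimates up to constant factors in size and probability.) Bobkov and Chistyakov [2] proved an inequality of the form (1.2), with constant $1/e$, for the power $-2/n$ of the maximum of the density.

We use one estimate of Esseen's type (Lemma 2), but such estimates lose constant factors and do not recover Bienaymé's identity as $\alpha\to0$. There is also a qualitative difference. An independent summand never increases the concentration function or the maximum of the density, whereas it can make a variable *less* dispersed in the sense of (1.1).

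In Section 3 we show that (1.2) has a sharp threshold:

$$c(\alpha)\ge\frac1{1560}\quad\text{for }\alpha\le\frac12,\qquad c(\alpha)=0\quad\text{for }\alpha>\frac12 .$$

Section 4 contains the main result. For an absolute constant $C$,

$$1-\sqrt\alpha-C\alpha\le c(\alpha)<1-\sqrt\alpha,\qquad 0<\alpha<\tfrac14 .\tag{1.3}$$

The upper bound comes from two real summands, so further summands or dimensions do not increase the loss to first order. We also show that, as $\alpha\to0$, the loss $\sqrt\alpha$ can be approached only when one summand carries about half of $\sum V^\alpha(X_i)$.

## 2. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $I_A$ for the indicator of $A$, and $E[Z;A]=E\,ZI_A$. We put $q=1-\alpha$ and $V=V^\alpha$. The variables $X_1,\dots,X_N$ are independent and $R^n$-valued, $S$ is their sum, $V_i=V(X_i)$, and $X_i'$ is an independent copy of $X_i$.

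By [6, Proposition 3 and Theorem 4], the infimum in (1.1) is attained at a pair $(m,\tau)$ such that, for some $r\ge0$,

$$E\tau(X)=q,\qquad I_{\{\|x-m\|<r\}}\le\tau(x)\le I_{\{\|x-m\|\le r\}}.$$

We call $(m,\tau,r)$ a best trimming of $X$. Minimality in $m$ gives $E\tau(X)(X-m)=0$. It follows directly that

$$P(\|X-m\|>r)\le\alpha\le P(\|X-m\|\ge r),\qquad E\min(\|X-m\|^2,r^2)=qV(X)+\alpha r^2,\tag{2.1}$$

$$P(\|X-m\|\ge\rho)\le\alpha+V(X)/\rho^2\qquad(\rho>0).\tag{2.2}$$

We also need Bennett's inequality in the form given by Pinelis [10, Theorem 3.4]. If $\xi_j$ are independent centered $R^n$-valued variables with $\|\xi_j\|\le b$ and $\sum E\|\xi_j\|^2\le w$, then

$$P\Big(\Big\|\sum\xi_j\Big\|\ge t\Big)\le2\Big(\frac{ew}{bt}\Big)^{t/b}\qquad(t>0).\tag{2.3}$$

## 3. The Threshold at Level One Half

The first lemma limits the effect of an independent summand when at least half of the probability is kept.

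**Lemma 1.** *If $\alpha\le1/2$ and $X,Y$ are independent, then $V(X)\le10\,V(X+Y)$.*

*Proof.* Let $(m,\tau,r)$ be a best trimming of $X+Y$, let $B=qV(X+Y)$, and put

$$a(y)=E\tau(X+y),\qquad b(y)=E\tau(X+y)\|X+y-m\|^2.$$

The point $(q,B)=E(a(Y),b(Y))$ lies in the convex hull of the range of $(a,b)$, hence in a triangle with vertices in that range. Moving down to the boundary of the triangle, we find $y_1,y_2$ and $\delta\in[0,1]$ such that, with $a_i=a(y_i)$ and $b_i=b(y_i)$,

$$a_1\le q\le a_2,\qquad(1-\delta)a_1+\delta a_2=q,\qquad(1-\delta)b_1+\delta b_2\le B.$$

If $\delta\ge1/4$, then $qV(X)\le b_2\le4B$ and we are done.

Suppose that $\delta<1/4$, and write $\kappa_i=\tau(X+y_i)$ and $m_i=m-y_i$. Since $q\ge1/2$, the two trimmings overlap:

$$\omega:=E\min(\kappa_1,\kappa_2)\ge a_1+a_2-1\ge a_1+a_2-2q=(1-2\delta)(a_2-a_1).$$

Hence $q-a_1=\delta(a_2-a_1)\le2\delta\omega$. The triangle inequality gives $\omega\|m_1-m_2\|^2\le2(b_1+b_2)$.

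As $E(\kappa_2-\kappa_1)_+\ge a_2-a_1$, there is $t\in[0,\delta]$ for which $\kappa=\kappa_1+t(\kappa_2-\kappa_1)_+$ has mean $q$. Therefore

$$\begin{aligned}qV(X)\le E\kappa\|X-m_1\|^2&\le b_1+2\delta b_2+2(q-a_1)\|m_1-m_2\|^2\\&\le b_1+2\delta b_2+8\delta(b_1+b_2)\le10B.\qquad∎\end{aligned}$$

For $\lambda>0$ let

$$u_i(\lambda)=E\min\big(1,\|X_i-X_i'\|^2/\lambda^2\big),\qquad U(\lambda)=\sum_iu_i(\lambda).$$

The next proof is Esseen's method [5] with a Gaussian kernel. Dimension-free bounds of this kind are known [12]; we include the argument to obtain the form we need.

**Lemma 2.** *If $\alpha\le1/2$ and $U(\lambda)\ge120\alpha$, then $V(S)\ge\lambda^2\min(U(\lambda),60)/360$.*

*Proof.* Write $U=U(\lambda)$. Let $\xi$ be centered normal with covariance $2\lambda^{-2}$ times the identity, let $\varphi_i$ be the characteristic function of $X_i$, and let $\mu$ be the sum of the laws of the $X_i-X_i'$. Since $|\varphi_i|\le\exp(-(1-|\varphi_i|^2)/2)$, for every $m$ we have

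$$Ee^{-\|S-m\|^2/\lambda^2}\le E\prod_i|\varphi_i(\xi)|\le E\exp\Big(-\frac12\int(1-\cos\langle\xi,y\rangle)\,\mu(dy)\Big).$$

Put $w(y)=\min(1,\|y\|^2/\lambda^2)$ and $\Psi_y=(1-\cos\langle\xi,y\rangle)/w(y)$ for $y\ne0$. Jensen's inequality for the probability $w\,d\mu/U$ bounds the last expression by $\sup_yE\exp(-U\Psi_y/2)$.

The variable $\langle\xi,y\rangle$ is normal with a variance $b^2$ such that $w(y)=\min(1,b^2/2)$. By unimodality, its density modulo $2\pi$ is at most $(b\sqrt{2\pi})^{-1}+(2\pi)^{-1}$. Also $1-\cos t\ge2\pi^{-2}\operatorname{dist}(t,2\pi Z)^2$. Thus

$$P(\Psi_y\le x)\le\pi\sqrt{2xw(y)}\Big(\frac1{b\sqrt{2\pi}}+\frac1{2\pi}\Big)\le2\sqrt x .$$

So $\Psi_y$ is stochastically larger than $t^2/4$ with $t$ uniform on $[0,1]$, and

$$E\min(1,\|S-m\|^2/\lambda^2)\ge h(U):=\int_0^1(1-e^{-Ut^2/8})\,dt.$$

The function $h$ is increasing and concave, with $h(0)=0$ and $h(60)\ge1-\sqrt{2\pi/60}>2/3$. Hence $h(U)\ge\min(U,60)/90$. Trimming removes at most $\alpha$ from the last expectation, so $V(S)\ge\lambda^2(h(U)-\alpha)$. Finally, $\alpha\le\min(U,60)/120$. ∎

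**Theorem 3 (Threshold).** (a) *If $\alpha\le1/2$, then $\sum V_i\le1560\,V(S)$.*

(b) *If $\alpha>1/2$, there are independent real variables $X,Y$ with $V(X)>0$ and $V(X+Y)/V(X)$ arbitrarily small. In particular $c(\alpha)=0$.*

*Proof.* (a) Let $\lambda$ satisfy $U(\lambda)\le120\alpha$. Averaging over $X_i'$ gives a point $m_i$ with $E\min(1,\|X_i-m_i\|^2/\lambda^2)\le u_i(\lambda)$. If $u_i(\lambda)\le\alpha$, the closed ball of center $m_i$ and radius $\lambda$ has probability at least $q$. Its indicator is then admissible in (1.1), and

$$V_i\le E\min(\|X_i-m_i\|^2,\lambda^2)\le\lambda^2u_i(\lambda).$$

At most $120$ indices have $u_i(\lambda)>\alpha$. Applying Lemma 1 to these, we get

$$\sum V_i\le1200\,V(S)+120\alpha\lambda^2.$$

The function $U$ is continuous and vanishes at infinity. If it takes the value $120\alpha$, choose $\lambda$ accordingly; Lemma 2 then gives $120\alpha\lambda^2\le360\,V(S)$. Otherwise let $\lambda\to0$.

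(b) Now $q<1/2$. Take $\varepsilon>0$ small, $\delta=q\varepsilon/(1-2q)$, and $M$ large. Let $X$ equal $M$ with probability $q(1-\varepsilon)$ and be uniform on $[-1,1]$ otherwise. Let $Y$ equal $0$ with probability $\delta$ and $-M$ otherwise. Then

$$P(X+Y=0)\ge q(1-\varepsilon-\delta),\qquad P(|X+Y|\le1)\ge q(1-\varepsilon-\delta)+\delta(1-q)=q,$$

so $V(X+Y)\le\varepsilon+\delta$.

Let $m$ be the center of a best trimming of $X$. If $|m|\le M/2$, then $P(|X-m|\le q/2)\le q/2$, and so $V(X)\ge q^2/8$. If $|m|>M/2$, then $V(X)\ge\varepsilon(M/2-1)^2$, because a mass of at least $q\varepsilon$ is kept in $[-1,1]$. Thus $V(X)\ge q^2/8$ for $M$ large, however small $\varepsilon$ is. ∎

## 4. The Best Constant for Small Levels of Trimming

We begin with the upper bound in (1.3).

**Proposition 4.** *If $0<\alpha<1/4$, there are independent real variables $X,Y$ with*

$$V(X+Y)<(1-\sqrt\alpha)\,(V(X)+V(Y)).$$

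*Proof.* Put $w=1-2\alpha$, $u=(1-3\alpha)/q$, and $y=\sqrt\alpha$. Let $Y=\pm y$ with equal probabilities, so that $q^2V(Y)=w\alpha$. For small $\varepsilon>0$, let $X$ take the values $0,1,-u$ with probabilities $w,\ 2\alpha-\varepsilon,\ \varepsilon$.

The variance is concave in the law, so $V(X)$ is attained at one of the four extreme ways of removing a mass $\alpha$. For the two that remove mass from $0$, the product of $q^2$ and the variance tends to $2\alpha(1-3\alpha)>w\alpha$ as $\varepsilon\to0$. For the other two this product equals $w\alpha$ and

$$w(\alpha-\varepsilon)+w\varepsilon u^2+\varepsilon(\alpha-\varepsilon)(1+u)^2=w\alpha-\varepsilon^2(1+u)^2,$$

where we used $w(1-u)=\alpha(1+u)$. Hence $q^2(V(X)+V(Y))=2w\alpha+O(\varepsilon^2)$.

Now discard the outcomes $(X,Y)=(1,y)$ and $(-u,-y)$, whose total probability is $\alpha$. This gives $q^2V(X+Y)\le g(\varepsilon)$, where

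$$g(\varepsilon)=q\Big[wy^2+\big(\alpha-\tfrac\varepsilon2\big)(1-y)^2+\tfrac\varepsilon2(u-y)^2\Big]-\Big[\big(\alpha-\tfrac\varepsilon2\big)(1-y)-\tfrac\varepsilon2(u-y)\Big]^2.$$

We have $g(0)=2w\alpha(1-\sqrt\alpha)$ and $g'(0)=-\alpha y(1+u-2y)<0$. Any sufficiently small $\varepsilon$ proves the assertion. ∎

*Remark 5.* The loss $\sqrt\alpha$ also occurs for identically distributed summands. If $X_1,X_2$ are Bernoulli with parameter $p=\sqrt\alpha\le1/2$, then $V_1=V_2=p/(1+p)^2$. Discarding the value $2$ gives

$$V(X_1+X_2)\le2p(1-p)/(1+p)^2=(1-\sqrt\alpha)(V_1+V_2).$$

**Theorem 6 (Trimmed Bienaymé inequality).** *There is an absolute constant $C$ with the following property. Let $\alpha\in(0,1)$, let $X_1,\dots,X_N$ be independent $R^n$-valued random variables with $W=\sum V_i>0$, and put*

$$\gamma=\min\Big\{\frac3{100},\ 2\min_i\Big(\frac{V_i}W-\frac12\Big)^2\Big\}.$$

*Then*

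$$V(S)\ge\big(1-(1-\gamma)\sqrt\alpha-C\alpha\big)\,W.$$

The idea is to use the best trimming of $S$ as a trimming of every summand and to expand the square. The diagonal terms give $W$, and the Cauchy–Schwarz inequality bounds the cross terms by about $\sqrt{2\alpha}\,W$. To remove the factor $\sqrt2$, we keep track of the trimming that is spent on small values of a summand, which its own best trimming would have kept. The first steps deal with the absence of moments.

*Proof.* The letter $C$ denotes absolute constants, which may change from line to line. We may assume that $\alpha$ is smaller than a suitable absolute constant, since otherwise the assertion is trivial for large $C$. We may also assume that $W=1$, that $V(S)\le1$, and, after appending zero summands, that $N\ge3$.

Translate and reorder the summands so that they have best trimmings $(0,\tau_i,r_i)$ with $r_1\ge r_2\ge\cdots$. Let $m$ and $\tau$ come from a best trimming of $S$. We write $\tau_i$ for $\tau_i(X_i)$ and $\tau$ for $\tau(S)$, and put

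$$\theta=1-\tau,\qquad T=\frac1{2\sqrt\alpha},\qquad L=r_1^2+T,\qquad d_i=(r_i^2-\|X_i\|^2)_+ .$$

*Step 1. Tail estimates.* The variable $S_i=S-m-X_i$ is independent of $X_i$, and (2.2) gives

$$P(\|S_i\|\ge\rho)\le2\alpha+8/\rho^2.\tag{4.1}$$

Let $\nu$ be the number of indices with $\|X_i\|\ge\rho$, and let $u=E\nu$. By (4.1), (2.2), and the Cauchy–Schwarz inequality,

$$u(1-2\alpha-32/\rho^2)\le E[\nu;\|S-m\|\ge\rho/2]\le\big((u+u^2)(\alpha+4/\rho^2)\big)^{1/2}.$$

For $\alpha\le1/100$ it follows that

$$\sum_iP(\|X_i\|\ge\rho)\le\tfrac32\alpha+6/\rho^2\qquad(\rho\ge20).\tag{4.2}$$

At $\rho=r_2$ the left side is at least $2\alpha$, by (2.1). So, whether or not $r_2\ge20$,

$$r_2^2\le12/\alpha.\tag{4.3}$$

Since $V(S)\le1$, Lemma 2 gives $\lambda^2U(\lambda)\le360+120\alpha\lambda^2$ whenever $\lambda^2>6$. Multiply the inequality

$$\min(\|X_i\|^2,\lambda^2)\le2\min(\|X_i-X_i'\|^2,\lambda^2)+2\|X_i'\|^2$$

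by $\tau_i(X_i')$, take expectations, and sum over $i$. With $\lambda^2=4L$ we obtain

$$\alpha\sum_ir_i^2\le\sum_iE\min(\|X_i\|^2,4L)\le C(1+\alpha L).\tag{4.4}$$

*Step 2. Removal of the far values of $X_2,\dots,X_N$.* For $j\ge2$ let $F_j=\{\|X_j\|>2\sqrt L\}$ and $f_j=P(F_j)$. Put $f_1=0$, $f=\sum f_j$, and $F=\bigcup_{j\ge2} F_j$. By (4.2),

$$f\le C(\alpha+1/L)\le C\sqrt\alpha .$$

Let $P'$ and $E'$ denote probability and expectation conditional on $F^c$. The summands remain independent, and the law of $X_1$ is unchanged. Since $\tau_j=0$ on $F_j$, we have $E'\tau_iX_i=0$ and $E'(1-\tau_i)\le\alpha$ for every $i$. The number $\alpha'=E'\theta$ satisfies $(1-f)\alpha'\le\alpha\le\alpha'+f$, so

$$-2\alpha f\le\alpha-\alpha'\le\min(\alpha,f).\tag{4.5}$$

Consider $J=\tau\|S-m\|^2+\theta L$. Then $EJ=qV(S)+\alpha L$ and $E'J\le2(1+\alpha L)$. On $F_j\cap\{\|S_j\|<\sqrt L\}$ we have $J\ge L$. Using $P(F)\ge f-f^2$ and (4.1), we get

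$$E[J;F]\ge L\big(f-f^2-f(2\alpha+8/L)\big)\ge f\big(L-C(1+\alpha L)\big).$$

Since $EJ\ge(1-f)E'J+E[J;F]$, this yields

$$qV(S)\ge E'\tau\|S-m\|^2-(\alpha-\alpha')L+f\big(L-C(1+\alpha L)\big).\tag{4.6}$$

Under $P'$ the variables $X_2,\dots,X_N$ are bounded, so $\tau$ vanishes when $\|X_1\|$ is large. From now on we replace $X_1$ by its projection onto a sufficiently large ball centered at $0$, keeping the random variable $\tau$. This does not change $\tau\|S-m\|^2$, $\tau X_1$, $\tau_1X_1$, or $d_1$, and it makes all the variables below bounded.

*Step 3. Expansion of the square.* Put $b_j=E'X_j$ for $j\ge2$, $b_1=m-\sum_{j\ge2}b_j$, and $Y_i=X_i-b_i$. Define

$$Q=\sum_{i\ne j}\langle Y_i,Y_j\rangle,\qquad v=E'\tau\|Y_1\|^2,\qquad s=\sum_{j\ge2}E'\|X_j\|^2,\qquad\Delta=\sum_iE'\theta d_i .$$

Since $E'[Q\mid X_1]=0$,

$$E'\tau\|S-m\|^2=\sum_iE'\tau\|Y_i\|^2-E'\theta Q.\tag{4.7}$$

We first compare $Y_i$ with $X_i$. From $\tau Y_1=\tau(S-m-\sum_{j\ge2}Y_j)$ we get $v\le4+2s$. Moreover $\|b_1\|^2E'\tau\tau_1\le2v+2$ and $E'\tau\tau_1\ge1/2$. Hence

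$$\|b_1\|^2+E'\tau\|X_1\|^2\le C(1+s),\qquad\|b_j\|^2=\|E'(1-\tau_j)X_j\|^2\le\alpha s\quad(j\ge2).\tag{4.8}$$

For every $i$,

$$\|E'\tau X_i\|^2=\|E'(\tau-\tau_i)X_i\|^2\le(\alpha+\alpha')\,E'(\tau+\tau_i)\|X_i\|^2 .$$

Putting $\varepsilon_i=\|E'\tau X_i\|^2/E'\tau$ and minimizing over the center, we obtain

$$E'\tau\|Y_i\|^2\ge E'\tau\|X_i\|^2-\varepsilon_i,\qquad\sum_i\varepsilon_i\le C\alpha(1+s).\tag{4.9}$$

Next, $\tau\|X_i\|^2\ge\min(\|X_i\|^2,r_i^2)-\theta r_i^2+\theta d_i$ pointwise. By (2.1), therefore,

$$E'\tau\|X_i\|^2\ge qV_i+(\alpha-\alpha'-f_i)r_i^2+E'\theta d_i .\tag{4.10}$$

By (4.4) and (4.5), the middle terms for $i\ge2$ add up to at least $-fr_2^2-Cf(1+\alpha L)$. Combining (4.5)–(4.10), and using $L-r_1^2=T$, we get

$$qV(S)\ge q+\Delta-E'\theta Q+\alpha fL-C\alpha(1+s)+K,$$

where, for an absolute constant $C_1$,

$$K=f\big(L-r_2^2-C_1(1+\alpha L)\big)-T\min(\alpha,f).$$

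If $L\le48/\alpha$, then $K\ge f(T-49C_1)-T\min(\alpha,f)\ge-49C_1\alpha$. If $L>48/\alpha$, then each of $r_2^2$, $C_1(1+\alpha L)$, and $T$ is at most $L/4$, by (4.3) and the smallness of $\alpha$, so $K\ge0$. In both cases

$$qV(S)\ge q-\Gamma+\alpha fL-C\alpha(1+s),\qquad\text{where }\Gamma=E'\theta Q-\Delta.\tag{4.11}$$

We turn to the cross terms. Given $X_1$, the products $\langle Y_i,Y_j\rangle$ with $i<j$ are orthogonal, so

$$E'[Q^2\mid X_1]\le4s\|Y_1\|^2+2s^2 .$$

If $a=E'[\theta\mid X_1]$, the conditional variance of $\theta$ is at most $a(1-a)$, and $E'(1-a)\|Y_1\|^2=v$. Apply the Cauchy–Schwarz inequality first to the conditional covariance of $\theta$ and $Q$, and then over $X_1$. For every event $B$ determined by $X_1$ this gives

$$E'[\theta Q;B]\le\big(E'[\theta;B]\big)^{1/2}\big(4sv+2s^2P'(B)\big)^{1/2}.\tag{4.12}$$

In particular,

$$E'\theta Q\le\sqrt{2\alpha'}\,(v+s)\le C\sqrt\alpha\,(1+s).\tag{4.13}$$

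*Step 4. With $\omega=\sum_{j\ge2}E'[\|X_j\|^2;\|X_j\|>r_j]$, we have*

$$v\le V_1+C\sqrt\alpha,\qquad s\le1-V_1+C\sqrt\alpha,\qquad\omega\le C\sqrt\alpha .\tag{4.14}$$

Indeed, (4.11), (4.13), and $V(S)\le1$ give

$$\Delta+\alpha fL\le C\sqrt\alpha\,(1+s).\tag{4.15}$$

On $B_0=\{\|X_1\|^2\le L/2\}$ we have $d_1+T\ge L/2$. Hence

$$L\,E'[\theta;B_0]\le2(\Delta+\alpha'T)\le C\sqrt\alpha\,(1+s).$$

The terms of $D=\sum_{j\ge2}\|X_j\|^2$ are at most $4L$. So $D_2=\sum_{i\ne j,\ i,j\ge2}\|X_i\|^2\|X_j\|^2$ is at least $D(D-4L)$, which implies $D\le8L+D_2/(4L)$. Using this on $B_0$ and independence on $B_0^c$, we get

$$E'\theta D\le8L\,E'[\theta;B_0]+\frac{s^2}{4L}+s\Big(\alpha+\frac2L\Big)\le C\sqrt\alpha\,(1+s),$$

because $s/L\le C(\alpha+1/L)$ by (4.4). Now $E'\tau D=s-E'\theta D$, so (4.7), (4.9), and (4.13) show that

$$v+s\le E'\tau\|S-m\|^2+C\sqrt\alpha\,(1+s)\le\frac1{1-f}+C\sqrt\alpha\,(1+s).$$

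Thus $s\le2$ and $v+s\le1+C\sqrt\alpha$.

In the other direction, (4.9) and (4.10) for $i=1$, together with (4.5) and (4.15), give

$$v\ge qV_1-2\alpha fL-C\alpha\ge V_1-C\sqrt\alpha .$$

Also $s\ge q(1-V_1)+\omega$, since $E'[\|X_j\|^2;\|X_j\|\le r_j]\ge qV_j$. The upper bound on $v+s$ and these two lower bounds prove (4.14).

In view of (4.11), it remains to show that

$$\Gamma\le(1-\gamma)\sqrt\alpha+C\alpha.\tag{4.16}$$

Put $\ell=\sqrt T/1000$, and call the index $i$ *large* when $\|X_i\|>\ell$. By (2.2) for $i=1$, and by $s\le2$ for the other indices,

$$\sum_iP'(i\text{ is large})\le C\sqrt\alpha .\tag{4.17}$$

*Step 5. Proof of (4.16) when $r_3^2\ge0.9\,T$.* The indices $1,2,3$ are all large with probability at most $C\alpha^{3/2}$. Outside this event, $d_1+d_2+d_3\ge r_3^2-\ell^2\ge0.89\,T$. Hence $\Delta\ge0.89\,T\alpha'-C\alpha$.

Write $\alpha'=z^2\alpha$, so that $0\le z\le1+C\sqrt\alpha$ by (4.5). Then (4.13) and (4.14) give

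$$\Gamma\le(\sqrt2\,z-0.445\,z^2)\sqrt\alpha+C\alpha\le0.97\sqrt\alpha+C\alpha,$$

because the polynomial is increasing on $[0,3/2]$ and is smaller than $0.97$ at $z=1$.

*Step 6. Proof of (4.16) when $r_3^2<0.9\,T$.* Let $B$ be the event that the index $1$ is large. Then

$$\Gamma\le\alpha'T+E'[\theta(Q-T);B]+E'[(Q-T-d_1)_+;B^c].\tag{4.18}$$

The first term is at most $\sqrt\alpha/2+C\alpha$. For the second we use (4.12) and the inequality $\sqrt{xy}-Tx\le y/(4T)$. By (4.14) and (4.17), it is at most

$$\frac{4sv+2s^2P'(B)}{4T}\le2V_1(1-V_1)\sqrt\alpha+C\alpha .$$

Since $\frac12+2V_1(1-V_1)=1-2(V_1-\frac12)^2\le1-\gamma$, it suffices to bound the third term of (4.18) by $C\alpha$.

In the rest of the proof $i,j,k$ range over the indices $\ge2$. Put $M_j=\|X_j\|I_{\{j\text{ large}\}}$ and $M=\sum M_j$. Then

$$E'M\le s/\ell,\qquad E'M^2\le C,\qquad\sum_jE'[M_j;\|X_j\|>r_j]\le\omega/\ell .\tag{4.19}$$

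By (4.8), $\|b_1\|\le C$ and $\|b_j\|\le1$. In particular $\|Y_j\|\le2M_j$ when $j$ is large.

Let $\mathcal G$ be the $\sigma$-algebra recording which indices $j\ge2$ are large and the values of the corresponding $X_j$. Let $G$ be the sum of the $Y_j$ over the remaining $j\ge2$, and put $\tilde G=G-E'[G\mid\mathcal G]$. Since $E'Y_j=0$,

$$\|E'[G\mid\mathcal G]\|\le2\sum_jE'[\|Y_j\|;j\text{ large}]\le4E'M\le1 .$$

Given $\mathcal G$, the variable $\tilde G$ is a sum of independent centered terms of norm at most $2\ell$ and total variance at most $2$. By (2.3), $P'(\|\tilde G\|\ge t\mid\mathcal G)\le C(\ell t)^{-4}$ for $t\ge8\ell$. Therefore

$$E'\big[\|\tilde G\|^2I_{\{\|\tilde G\|\ge8\ell\}}\mid\mathcal G\big]\le C\ell^{-6}\le C\alpha .\tag{4.20}$$

On $B^c$, the quantity $H=\|Y_1+G\|$ is at most $2\ell+\|\tilde G\|$, and

$$Q\le H^2+2H\sum_{j\text{ large}}\|Y_j\|+\sum_{i\ne j\text{ large}}\|Y_i\|\,\|Y_j\|,\qquad T+d_1\ge L-\ell^2.\tag{4.21}$$

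In particular $Q\le(H+2M)^2$. On $B^c\cap\{\|\tilde G\|\ge8\ell\}$ this is at most $4\|\tilde G\|^2(1+M)^2$, so that event contributes at most $C\alpha$, by (4.19) and (4.20).

On the rest of $B^c$ we have $H\le10\ell=0.01\sqrt T$, and there are three possibilities.

(i) *At most one index is large.* As $\|Y_j\|\le3\sqrt L$, (4.21) gives $Q\le0.07L<T+d_1$. There is no contribution.

(ii) *Exactly two indices $i<j$ are large, with $\|X_i\|\le r_i$ and $\|X_j\|\le r_j$.* Then $j\ge3$, so $\|Y_j\|\le r_3+1\le0.95\sqrt T$, while $\|Y_i\|\le r_1+1$. By (4.21) and the inequality $1.92\,r_1\sqrt T\le r_1^2+0.9216\,T$,

$$Q\le0.02\,T+1.92\,(r_1+1)\sqrt T\le r_1^2+0.95\,T<T+d_1 .$$

Again there is no contribution.

(iii) *Either at least three indices are large, or exactly two are large and one of them has $\|X_i\|>r_i$.* Here $H\le10M_j$ for each large $j$, so $Q\le C\sum_{i\ne j}M_iM_j$. By independence, (4.14), (4.17), and (4.19), the contribution is at most

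$$C\sum_{i,j,k\text{ distinct}}E'M_i\,E'M_j\,P'(k\text{ large})+C\sum_{i\ne j}E'[M_i;\|X_i\|>r_i]\,E'M_j\le\frac{C(\sqrt\alpha+\omega)}{\ell^2}\le C\alpha .$$

This proves (4.16). By (4.11), $qV(S)\ge q-(1-\gamma)\sqrt\alpha-C\alpha$, and division by $q$ completes the proof. ∎

Since $\gamma\ge0$, Theorem 6 and Proposition 4 give the announced result.

**Corollary 7.** *There is an absolute constant $C$ such that $1-\sqrt\alpha-C\alpha\le c(\alpha)<1-\sqrt\alpha$ for $0<\alpha<1/4$.*

*Remark 8.* Consider a sequence of families of summands with $\alpha\to0$ and $1-V(S)/W\sim\sqrt\alpha$. Theorem 6 forces $\gamma\to0$, so $\min_i|V_i/W-1/2|\to0$. In particular, for $N\ge3$ identically distributed summands we have $\gamma=3/100$, and

$$V(S)\ge(1-0.97\sqrt\alpha-C\alpha)\,N\,V(X_1).$$

Comparison with Remark 5 shows that, for small $\alpha$, the worst number of identically distributed summands is two.

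*Remark 9.* We have not determined the exact value of $c(\alpha)$ for any $\alpha\le1/2$, and the numbers $1560$ and $0.97$ are not claimed to be optimal. The remainder $1-\sqrt\alpha-c(\alpha)$ is positive and at most $C\alpha$ for $\alpha<1/4$. Its true order remains open.
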